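\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\eop}{\hfill\rule{.08in}{.08in}}

\title{Push-Sum Based Strongly Convex Optimization\\ without Uniform Connectivity or Bounded Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic guarantees for push-sum based optimization restrict how long a directed network may stay disconnected and how long a message may be delayed. This paper removes both restrictions for strongly convex, possibly nonsmooth, local costs. Each agent uses its own strong convexity constant and exact values and subgradients of its cost, and keeps its push-sum weight above a floor. Provided that every agent keeps waking up and every message is eventually read, the estimates converge over every directed graph sequence. The limit is optimal for all such costs and all initializations if and only if the arcs carrying infinite total weight connect the network. If the agents can tell their out-neighbors apart, a local choice of weights secures this condition whenever the arcs that appear infinitely often form a strongly connected graph. No weaker connectivity suffices for any algorithm that must work from every starting time. For smooth costs, the error then decays geometrically in the number of periods in which the network is jointly connected and cleared of older messages, however long these periods last. For smooth costs and boundedly many messages in transit, the trajectories also have finite length, with a bound independent of the graph sequence.
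\end{abstract}

\section{Introduction}

Three connectivity assumptions are common in deterministic models of multi-agent networks. The graph may be fixed and strongly connected. It may vary but be \emph{uniformly} strongly connected, so that any $L$ consecutive graphs have a strongly connected union. Or it may only be \emph{persistently} strongly connected, meaning that the arcs which appear infinitely often form a strongly connected graph. The third assumption is the weakest possible. If it fails, then after some time a proper subset of the agents is sent nothing from outside, and no algorithm started at that time can optimize a sum of private costs. For consensus over bidirectional graphs it is also sufficient \cite{moreau,bhot}, and the total disagreement along the links is finite for every graph sequence \cite{chazelle}. With one-way links or unbounded delays, however, the usual consensus iteration can fail \cite{moreau,bhot}.

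Push-sum \cite{kempe} is the standard way to average and optimize over directed graphs \cite{nedic}. Lin and Liu \cite{linliu} showed that the normalized push-sum weights form the absolute probability sequence of the underlying consensus process, and built Lyapunov functions from them. Their aim was optimization without network-wide information, and they listed delays and asynchrony as future directions. Their bounds, like those of \cite{nedic}, contain the factor $n^{nL}$ for $n$ agents. Geometrically convergent methods \cite{diging}, asynchronous methods \cite{robust}, and recent analyses of gradient tracking \cite{alghunaim,wang} also need uniform connectivity and, where delays are allowed, bounded delays. For subgradient-push some such restriction is unavoidable, since during a long enough silence each agent drifts to the minimizer of its own cost.

Only special cases are known beyond this setting. For averaging, push-sum tolerates logarithmically growing silences \cite{growing}, and unbounded delays on a fixed graph \cite{eyal}. Anonymous agents can also average by exchanging their entire histories, in messages that grow with time \cite{viglietta}. For optimization, persistent connectivity suffices for scalar costs and pairwise bidirectional exchanges \cite{lu}. Unbounded delays can be handled with a central server \cite{mishchenko}, or on a fixed undirected graph at the price of an inexact limit \cite{wu}. This leaves the following question.

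\begin{center}
\begin{minipage}{0.92\linewidth}\centering
\emph{Can a push-sum based algorithm optimize exactly over every persistently strongly connected directed network, with arbitrary finite delays and no network-wide information?}
\end{minipage}
\end{center}

We show that it can, if each local cost is strongly convex with a locally known constant and each agent can tell its out-neighbors apart (Theorem~\ref{thm:persistent}). The algorithm uses exact function values and subgradients. A message consists of one vector and one scalar, and there are no global identifiers, clocks or stepsize schedules. The result follows from a necessary and sufficient condition that holds for all weights obeying a floor (Theorem~\ref{thm:flow}). For smooth costs we obtain a geometric rate per connectivity period that does not depend on the lengths of the periods. In the uniform case the convergence time is therefore linear in $L$, although our bound remains exponential in $n$ (Theorem~\ref{thm:rate}). Finally, for smooth costs and boundedly many messages in transit, we prove a finite energy theorem in the spirit of \cite{chazelle} for optimization over arbitrary directed graph sequences (Theorem~\ref{thm:energy}).

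The algorithm is assembled from known ideas. Pang \cite{pang} interpreted push-sum as dual ascent and extended it to optimization over a fixed graph with unreliable links. Our local step is an optimal averaging of quadratic lower models, as in \cite{dfr}. Touri and Nedi\'c \cite{touri} showed for linear averaging that, with positive self-weights and a uniformly positive absolute probability sequence, infinite flow decides who agrees with whom. By \cite{linliu} each agent knows its own entry of that sequence, so positivity can be enforced locally and need not come from connectivity. The new ingredient is a bound on how far an agent can move in terms of the decrease of a Lyapunov function, regardless of the elapsed time and the number of messages in transit. Related displacement and length bounds are known for products of linear projections \cite{kkm,gunturk}. Our proofs use none of the cited results.

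\section{Push-Sum with a Weight Floor}

The agents $\mathcal V=\{1,\dots,n\}$, $n\ge2$, wish to find the minimizer $z^*$ of $f=\frac1n\sum_i f_i$.

\begin{assumption}\label{a:cost}
Each $f_i:\R^d\to\R$ is $\lambda_i$-strongly convex with $\lambda_i>0$; that is, $h_i(v)=f_i(v)-\frac{\lambda_i}{2}\|v\|^2$ is convex. Agent $i$ knows $\lambda_i$ and can evaluate $f_i$ and a subgradient of $f_i$ at any point.
\end{assumption}

The time $t\in\{0,1,\dots\}$ only orders events and is unknown to the agents. At each time an arbitrary set of agents is active. An active agent reads the messages that have reached it, computes, and sends one message to each of its current out-neighbors, of which there may be none. The arcs $(j,i)$, $j\ne i$, along which messages are sent at time $t$ form the graph $\G(t)$. A message can be read only at a later time, and it is \emph{in transit} until then. Messages may overtake one another. The following is the analogue of total asynchrony in \cite{bt}.

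\begin{assumption}\label{a:async}
Every agent is active infinitely often, and every message is eventually read.
\end{assumption}

Agent $i$ stores $x_i\in\R^d$, a weight $y_i>0$, and an affine function $m_i\le h_i$ with slope $a_i$. Its estimate is $z_i=x_i/y_i$. Initially $m_i$ is a tangent\footnote{A tangent of $h$ at $u$ is a function $v\mapsto h(u)+g^\top(v-u)$, where $g$ is a subgradient of $h$ at $u$.} of $h_i$ at an arbitrary point $u_i$, and $x_i=-a_i$, $y_i=\lambda_i$. An active agent performs the following operations.

\begin{enumerate}
\item \emph{Reading.} It adds each arrived message, a pair in $\R^d\times\R$, to $(x_i,y_i)$.
\item \emph{Local step.} It takes a tangent $T$ of $h_i$ at $z_i$, with slope $g$, and sets
\begin{equation}\label{eq:local}
\theta=\min\Big\{1,\frac{y_i\,(h_i(z_i)-m_i(z_i))}{\|g-a_i\|^2}\Big\},\quad
x_i\leftarrow x_i-\theta(g-a_i),\quad m_i\leftarrow(1-\theta)m_i+\theta T,
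\end{equation}
where $\theta=1$ if $g=a_i$.
\item \emph{Sending.} For each current out-neighbor it chooses a weight $\phi\ge0$, sends $(\phi z_i,\phi)$, and subtracts this pair from $(x_i,y_i)$. We call $z_i$ the \emph{value} of the message.
\end{enumerate}

\begin{assumption}[weight floor]\label{a:floor}
The weights are chosen so that $y_i\ge\lambda_i/2$ at all times.
\end{assumption}

For example, an agent may split its excess over $\lambda_i/2$ equally among its out-neighbors. If every $h_i$ is affine, the local step does nothing and the algorithm is weighted push-sum. In the synchronous case, where all agents are always active and each message is read at the next time, the normalized weights are the absolute probability sequence of \cite[Section 6]{linliu}.

\begin{definition}
The infinite flow graph is the undirected graph on $\mathcal V$ in which $i$ and $j$ are adjacent if the messages sent between them have infinite total weight.
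\end{definition}

\begin{theorem}\label{thm:flow}
Suppose that Assumptions \ref{a:cost}--\ref{a:floor} hold.
\begin{itemize}
\item[1)] Each $z_i(t)$ converges, and agents in the same component of the infinite flow graph have the same limit.
\item[2)] If the infinite flow graph is connected, then every $z_i(t)$ converges to $z^*$.
\item[3)] Fix the $\lambda_i$, the activations, the graphs, the delays and the message weights. If the infinite flow graph is not connected, then there are costs and an initialization for which some $z_i(t)$ does not converge to $z^*$.
\end{itemize}
\end{theorem}

To prepare for the proof, we carry out the operations of each time one by one: first all readings, then all local steps, then all sendings. An argument $t$ refers to the state before the operations of time $t$, and ``throughout $[t_0,t_1]$'' includes all intermediate states. A superscript $+$ marks the state after one operation. Put
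\[
Y=\sum_i\lambda_i,\qquad \eta=\tfrac12\min_i\lambda_i,\qquad \nu=Y/\eta\ge 2n.
\]
The weights of the agents and of the messages in transit always sum to $Y$.

We attach a nonnegative function to each agent $i$, and to each message in transit with weight $\phi$ and value $\zeta$:
\[
\psi_i(v)=\frac{y_i}{2}\|v-z_i\|^2+e_i(v),\quad\text{where } e_i=h_i-m_i,\qquad\qquad \psi(v)=\frac{\phi}{2}\|v-\zeta\|^2 .
\]
When agent $i$ reads a message, the \emph{length} of the message is $\ell=\|\zeta-z_i\|$, measured just before the reading. Assumptions \ref{a:cost} and \ref{a:floor} are in force in the rest of this section.

\begin{lemma}\label{lem:drop}
Each operation of agent $i$ lowers the sum of $\psi_i$ and the function of the message involved, if any, by a constant $\delta\ge0$, called its drop. A sending has $\delta=0$, a reading has $\delta\ge\phi\ell^2/(2\nu)$, and a local step has $\delta\ge\theta e_i(z_i)/2$. In all cases $\frac{y_i}{2}\|z_i^+-z_i\|^2\le\delta$.
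\end{lemma}

{\bf Proof of Lemma \ref{lem:drop}:}
A sending splits a quadratic into two with the same center. For a reading,
\[
\frac{y_i}{2}\|v-z_i\|^2+\frac\phi2\|v-\zeta\|^2=\frac{y_i+\phi}{2}\|v-z_i^+\|^2+\frac{y_i\phi\,\ell^2}{2(y_i+\phi)} .
\]
The claims follow from $y_i/(y_i+\phi)\ge1/\nu$ and $\|z_i^+-z_i\|=\phi\ell/(y_i+\phi)$.

Up to a constant, $\psi_i(v)=h_i(v)+\frac{y_i}{2}\|v\|^2-(x_i+a_i)^\top v$. A local step preserves $y_i$ and $x_i+a_i$, so it changes $\psi_i$ by a constant. Evaluating at $v=z_i$ gives $\delta=\theta e_i(z_i)-\frac{y_i}{2}\|z_i^+-z_i\|^2$. By \eqref{eq:local}, $\frac{y_i}{2}\|z_i^+-z_i\|^2=\theta^2\|g-a_i\|^2/(2y_i)\le\theta e_i(z_i)/2$, which gives both claims.
\eop

Let $\Psi$ be the sum of all the attached functions. Initially $\Psi-nf$ is a constant function, so by Lemma~\ref{lem:drop} it always is. With $V=\Psi(z^*)$ we therefore have
\begin{equation}\label{eq:V}
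\Psi(v)=V+n\big(f(v)-f(z^*)\big),\qquad \frac\eta2\sum_i\|z_i-z^*\|^2\le V,
\end{equation}
and each operation lowers $V$ by its drop. Thus $V$ is a Lyapunov function common to all graph sequences and delays.

By \eqref{eq:V}, all estimates stay in the closed ball $\mathcal B$ of radius $\sqrt{2V(0)/\eta}$ about $z^*$. Let $G>0$ bound the norms of all subgradients of each $h_i$ on $\mathcal B\cup\{u_i\}$. Since $a_i$ is a convex combination of such subgradients, $e_i$ is $2G$-Lipschitz on $\mathcal B$. Some later results also use smoothness.

\begin{assumption}\label{a:smooth}
Each $f_i$ has a $\gamma$-Lipschitz gradient. The agents need not know $\gamma$.
\end{assumption}

In that case we write $\kappa=\gamma/\eta$, so that $\kappa\ge2$ and $\nu\le n\kappa$. Since $e_i$ is then nonnegative and $\gamma$-smooth,
\begin{equation}\label{eq:smooth}
\|\nabla e_i(u)\|^2\le2\gamma e_i(u),\qquad e_i(v)\le2e_i(u)+\gamma\|v-u\|^2 .
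\end{equation}
Define the \emph{model error} $\varepsilon=\sum_ie_i(z_i)$. If $c_i\in\mathcal B$ and $\|c_i-z_i\|\le r$ for all $i$, then
\begin{equation}\label{eq:omega}
\sum_ie_i(c_i)\le2\varepsilon+\omega(r),
\end{equation}
where we take $\omega(r)=2nGr$ in general, and $\omega(r)=n\gamma r^2$ under Assumption~\ref{a:smooth}.

\begin{lemma}\label{lem:gap}
A local step with drop $\delta$ satisfies $e_i^+(z_i^+)\le2\delta+4G\sqrt{2\delta/\eta}$. Under Assumption~\ref{a:smooth}, it satisfies $e_i(z_i)\le4\kappa\delta$ and $e_i^+(z_i^+)\le10\kappa\delta$.
\end{lemma}

{\bf Proof of Lemma \ref{lem:gap}:}
Write $e=e_i(z_i)$. We have $e_i^+(z_i)\le e$, $\theta e\le2\delta$ and $\|z_i^+-z_i\|^2\le2\delta/\eta$. Since $\theta\ge\min\{1,\eta e/(4G^2)\}$, we get $e\le2\delta+2G\sqrt{2\delta/\eta}$. The Lipschitz bound then gives the first claim. Under Assumption~\ref{a:smooth}, $g-a_i=\nabla e_i(z_i)$, so \eqref{eq:smooth} gives $\theta\ge1/(2\kappa)$. Hence $e\le4\kappa\delta$ and $e_i^+(z_i^+)\le2e+2\kappa\delta$.
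\eop

Sending changes neither $z_i$ nor $e_i$. So Lemma~\ref{lem:gap} bounds $\varepsilon(t)$ in terms of the drops of the agents' last local steps before time $t$.

\subsection{A Key Property}

Lemma~\ref{lem:drop} shows only that the steps of an agent are square summable. During a long period, many small steps might carry an agent from one group of agents to another at almost no cost, and the groups might then never agree. The following proposition rules this out.

\begin{proposition}\label{prop:key}
There is a continuous increasing function $\Omega$ with $\Omega(0)=0$, depending only on the costs, the $\lambda_i$ and the initialization, such that for all $t_0\le t_1$ and all $i$,
\[
\|z_i-z_i(t_0)\|\le\Omega\big(\varepsilon(t_0)+V(t_0)-V(t_1)\big)\quad\text{throughout }[t_0,t_1].
\]
Under Assumption~\ref{a:smooth} one can take $\Omega(\sigma)^2=4\nu(128n^3\kappa)^{\lceil17\nu\rceil}\sigma/\eta$.
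\end{proposition}

We first show that tight, well separated clusters stay in place. Let $R>0$, and let $c_1,\dots,c_n$ be fixed points, called centers, any two of which are equal or at least $2R$ apart. Define
\[
U=\sum_i\psi_i(c_i)+\sum\frac\phi2\min_j\|\zeta-c_j\|^2,
\]
where the second sum runs over those messages in transit whose value is within $R$ of a center.

\begin{lemma}\label{lem:trap}
If $U(t_0)+4\nu\,(V(t_0)-V(t_1))\le\eta R^2/8$, then $\|z_i-c_i\|\le R/2$ for all $i$ throughout $[t_0,t_1]$.
\end{lemma}

{\bf Proof of Lemma \ref{lem:trap}:}
The inequality $U\le\eta R^2/8$ implies $\|z_i-c_i\|\le R/2$. By induction, it suffices to show that an operation of an agent with $\|z_i-c_i\|\le R/2$ raises $U$ by at most $4\nu\delta$.

A local step lowers $U$ by $\delta$. A sending removes $\frac\phi2\|z_i-c_i\|^2$ from $\psi_i(c_i)$ and creates a message term that is no larger. A reading raises $\psi_i(c_i)$ by at most $\frac\phi2\|\zeta-c_i\|^2$. If $\|\zeta-c_i\|\le R$, then $c_i$ is a nearest center to $\zeta$, and a message term of exactly this size disappears. Otherwise $\|\zeta-c_i\|\le2\ell$, and the increase is at most $2\phi\ell^2\le4\nu\delta$.
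\eop

{\bf Proof of Proposition \ref{prop:key}:}
We look for a scale at which Lemma~\ref{lem:trap} applies. Let $\Delta=V(t_0)-V(t_1)$, and take $\sigma>0$ with $\sigma\ge\varepsilon(t_0)+\Delta$. Define the increasing radii
\[
r_0^2=4\nu\sigma/\eta,\qquad r_{k+1}^2=64\big(\nu n^2r_k^2+\omega(nr_k)/\eta\big),
\]
and put $\Omega(\sigma)=r_J$ with $J=\lceil17\nu\rceil$. This function is continuous and increasing, and it tends to zero with $\sigma$. Under Assumption~\ref{a:smooth}, $r_{k+1}^2\le128n^3\kappa r_k^2$, which gives the stated bound.

Consider the state at time $t_0$. Let $\mathcal P_k$ be the partition of $\mathcal V$ into the components of the graph that joins $i$ and $j$ when $\|z_i-z_j\|\le r_k$. Let $W_k$ be the total weight of the messages in transit with $r_k<\min_j\|\zeta-z_j\|\le r_{k+1}$. At most $n-1$ indices have $\mathcal P_k\ne\mathcal P_{k+1}$, and fewer than $16\nu$ have $W_k>\eta/16$. Hence some $k<J$ has $\mathcal P_k=\mathcal P_{k+1}$ and $W_k\le\eta/16$.

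Set $R=r_{k+1}/2$. In each class of $\mathcal P_k$, use the estimate of one member as the center of all members. Distinct centers are more than $2R$ apart. Every agent is within $nr_k$ of its center, and every message with $\min_j\|\zeta-z_j\|\le r_k$ is within $nr_k$ of some center. Messages farther than $r_{k+1}$ from all agents do not enter $U$. By \eqref{eq:omega} and $2\varepsilon(t_0)+4\nu\Delta\le\eta r_0^2\le\frac Y2n^2r_k^2$,
\[
U(t_0)+4\nu\Delta\le Yn^2r_k^2+\omega(nr_k)+\frac{W_kR^2}{2}\le\frac{\eta R^2}{16}+\frac{\eta R^2}{32}.
\]
Lemma~\ref{lem:trap} now keeps each $z_i$ within $R\le r_J$ of $z_i(t_0)$. If $\varepsilon(t_0)+\Delta=0$, let $\sigma\to0$.
\eop

{\bf Proof of Theorem \ref{thm:flow}:}
1) The drops are summable and every agent takes infinitely many local steps, so $\varepsilon(t)\to0$ by Lemma~\ref{lem:gap}. Since $V(t)$ converges, Proposition~\ref{prop:key} shows that the successive values of $z_i$, including the intermediate ones, form a Cauchy sequence. If $i$ and $j$ have different limits, then all sufficiently late messages between them have lengths bounded away from zero. Since $\sum\phi\ell^2\le2\nu V(0)$, these messages have finite total weight.

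2) Let $c\in\mathcal B$ be the common limit. Only finitely many messages are sent before any given time, and all of them are eventually read. Hence the values of the messages in transit also tend to $c$, uniformly. With \eqref{eq:omega} this gives $\Psi(c)\to0$. By \eqref{eq:V}, $f(c)=f(z^*)$, so $c=z^*$.

3) Let $\mathcal A$ be a component of the infinite flow graph, and let $\Phi<\infty$ be the total weight sent into $\mathcal A$ from outside. Take $d=1$, $K>\Phi$ and $h_i(v)=K_i|v-u_i|$, where $(K_i,u_i)=(K,0)$ for $i\in\mathcal A$ and $(K_i,u_i)=(nK+Y,1)$ otherwise. Then $z^*=1$. Initialize with the zero tangent at $u_i$, so that $z_i(0)=0$.

All tangents of $h_i$ vanish at $u_i$. Hence $m_i(v)=a_i(v-u_i)$ and $e_i(z_i)=(g-a_i)(z_i-u_i)$. By \eqref{eq:local}, a local step moves $z_i$ toward $u_i$ without passing it, so all estimates and values stay in $[0,1]$. Consider $\sum_{i\in\mathcal A}(x_i+a_i)$ plus the first entries of the messages in transit from $\mathcal A$ to $\mathcal A$. This quantity starts at zero. It increases only when a message from outside is read, and then by at most the weight of that message. Thus $\sum_{i\in\mathcal A}a_i\le\Phi$ at all times. If $z_i\to1$ for all $i\in\mathcal A$, then $e_i(z_i)=(K-a_i)z_i\to0$ forces $a_i\to K>\Phi$ for these agents, a contradiction.
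\eop

\section{Persistent Connectivity}

The condition in Theorem~\ref{thm:flow} concerns weights and not only graphs. An arc may appear infinitely often, but only when its sender has almost no weight left to give. We now remove this obstacle. As in \cite{linliu}, the agents have no global labels but can distinguish their neighbors. Precisely, we assume that before sending, an agent knows its current out-neighbors and recognizes those it has met before.

Agent $j$ numbers its out-neighbors $k=1,2,\dots$ in order of first appearance. Let $\rho_{jk}$ be the total weight it has read since it last sent to neighbor $k$, capped at $\lambda_j/4$. If it has never sent to a $k$th neighbor, let $\rho_{jk}=\lambda_j/4$. With $q_k=1/(k(k+1))$, define the \emph{surplus}
\[
s_j=y_j-\frac{\lambda_j}{2}-\sum_{k\ge1}q_k\rho_{jk}.
\]
When agent $j$ has $d_j\ge1$ current out-neighbors, it computes $s_j$ once and sends each current out-neighbor $k$ the weight
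\begin{equation}\label{eq:rule}
\phi=q_k\rho_{jk}+s_j/d_j .
\end{equation}
This takes one stored scalar per out-neighbor met so far. The surplus starts at $\lambda_j/4$. It cannot decrease under reading because $\sum_kq_k=1$, and it is zero after sending. Hence Assumption~\ref{a:floor} holds. The reserves $q_k\rho_{jk}$ resemble the link buffers of \cite{hadjicostis}. The cap prevents an arc that never returns from absorbing all the movable weight.

\begin{theorem}\label{thm:persistent}
Suppose that Assumptions \ref{a:cost} and \ref{a:async} hold and that the weights are given by \eqref{eq:rule}. If $\{\G(t)\}$ is persistently strongly connected, then $z_i(t)\to z^*$ for every agent $i$.
\end{theorem}

No rate in $t$ is possible under these assumptions, so we measure time by the progress of the network.

\begin{definition}
A time interval is complete if the union of its graphs is strongly connected and every message sent before it has been read by its end. Let $\tau(t)$ be the largest number of consecutive complete intervals that fit in $[0,t)$, starting from time $0$.
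\end{definition}

Under the assumptions of Theorem~\ref{thm:persistent}, a complete interval starts at every time, so $\tau(t)\to\infty$. In the synchronous, uniformly strongly connected case, every interval of length $L$ is complete.

\begin{theorem}\label{thm:rate}
Suppose that the assumptions of Theorem~\ref{thm:persistent} hold.
\begin{itemize}
\item[1)] There is an absolute constant $c_0$ such that, under Assumption~\ref{a:smooth}, for all $t$,
\[
\sum_i\|z_i(t)-z^*\|^2\le\frac{2V(0)}{\eta}\Big(1-(n\kappa)^{-c_0\nu}\Big)^{\lfloor\tau(t)/(2n+1)\rfloor}.
\]
\item[2)] If every interval of some fixed length $L$ is complete, then $\|z_i(t)-z^*\|^2=O(1/t)$ for all $i$, without any smoothness.
\end{itemize}
\end{theorem}

If the $\lambda_i$ are equal, then $\nu=2n$. In the uniform case, item 1) then gains each further digit of accuracy within $L(n\kappa)^{O(n)}$ steps. The factor $L$ is unavoidable, since the links may be present only once in every $L$ steps.

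\subsection{Analysis}

Both theorems rest on the following property of the weights. Put $\phi_*=\frac\eta2n^{-2n}$.

\begin{lemma}\label{lem:tree}
Under \eqref{eq:rule}, for any $2n$ consecutive complete intervals there is a spanning tree each of whose arcs carries total weight at least $\phi_*$ in messages both sent and read within these intervals.
\end{lemma}

{\bf Proof of Lemma \ref{lem:tree}:}
All totals are counted from the start of the first interval. At that time the floors and reserves account for at most $3Y/4$, so the surpluses and the messages in transit hold at least $Y/4$. Every agent sends in the first interval, and so passes on at least its initial surplus. Thus weight at least $Y/4$ is read in the first two intervals, and some agent reads at least $Y/(4n)\ge\eta/2$. This agent is the root.

Suppose that by the end of interval $2p$ we have a tree on $p<n$ agents, each of which has read at least $\frac\eta2n^{-2(p-1)}$. In interval $2p+1$, some agent $j$ in the tree sends to some agent $i$ outside it. Say that $i$ is the $k$th neighbor of $j$. Then $k\le n-1$, so $q_k\ge n^{-2}$. Each message on $(j,i)$ carries at least $q_k\min\{\lambda_j/4,w\}$, where $w$ is the weight that $j$ has read since the later of the start and its previous message on this arc. This bound is subadditive in $w$, and $\lambda_j/4\ge\eta/2$. So the messages sent on $(j,i)$ up to now carry at least $\frac\eta2n^{-2p}$ in total. They are all read by the end of interval $2p+2$. Adding $i$ to the tree completes the induction.
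\eop

{\bf Proof of Theorem \ref{thm:persistent}:}
Divide time into infinitely many blocks of $2n$ complete intervals. Some tree from Lemma~\ref{lem:tree} occurs in infinitely many blocks, so the infinite flow graph is connected. Theorem~\ref{thm:flow} applies.
\eop

{\bf Proof of Theorem \ref{thm:rate}:}
Let $[t_0,t_2)$ be a block of $2n+1$ complete intervals, the first of which is $[t_0,t_1)$. Put $\Delta=V(t_0)-V(t_2)$. Every agent takes a local step in $[t_0,t_1)$. By Lemma~\ref{lem:gap}, for $t_1\le t\le t_2$,
\begin{equation}\label{eq:eps}
\varepsilon(t)\le2\Delta+4G\sqrt{2n\Delta/\eta},\qquad\text{and}\quad\varepsilon(t)\le10\kappa\Delta\ \text{ under Assumption \ref{a:smooth}}.
\end{equation}
Let $R$ be the largest value of $\|z_i-z_i(t_1)\|$ over all agents throughout $[t_1,t_2]$. Apply Lemma~\ref{lem:tree} to $[t_1,t_2)$. Since $\sum\phi\ell^2\le2\nu\Delta$ there, each tree arc $(j,i)$ carries a message with $\ell^2\le2\nu\Delta/\phi_*$. Hence $\|z_i(t_1)-z_j(t_1)\|\le2R+\sqrt{2\nu\Delta/\phi_*}$. It follows that throughout $[t_1,t_2]$ all estimates are within
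\[
D=n\big(2R+\sqrt{2\nu\Delta/\phi_*}\big)
\]
of $z_1(t_1)$. So are the values of the messages in transit at $t_2$, because these were sent in the last interval. Evaluating $\Psi$ at $z_1(t_1)$ and using \eqref{eq:V} and \eqref{eq:omega}, we obtain
\begin{equation}\label{eq:block}
V(t_2)\le\frac Y2D^2+2\varepsilon(t_2)+\omega(D).
\end{equation}

1) By Proposition~\ref{prop:key} and \eqref{eq:eps}, $R\le\Omega((10\kappa+1)\Delta)$. Since $2n\le\nu\le n\kappa$, this gives $\eta D^2\le(n\kappa)^{O(\nu)}\Delta$. Then \eqref{eq:block} yields $V(t_0)=V(t_2)+\Delta\le(n\kappa)^{c_0\nu}\Delta$ for an absolute constant $c_0$. Thus $V(t_2)\le(1-(n\kappa)^{-c_0\nu})V(t_0)$. Iterate over blocks and use \eqref{eq:V}.

2) Take intervals of length $L$. Every message read in $[t_1,t_2)$ was sent in the block, so $[t_1,t_2)$ contains at most $Q=n^2(2n+1)L$ readings and local steps. Lemma~\ref{lem:drop} and the Cauchy--Schwarz inequality give $R^2\le2Q\Delta/\eta$. As $\Delta\le V(0)$, inequalities \eqref{eq:eps} and \eqref{eq:block} give $V(t_2)^2\le C\Delta$, with $C$ independent of the block. Unless $V(t_2)=0$,
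\[
\frac1{V(t_2)}-\frac1{V(t_0)}=\frac{\Delta}{V(t_2)^2+V(t_2)\Delta}\ge\frac1{C+V(0)} .
\]
Summing over blocks gives $V(t)=O(1/t)$, and \eqref{eq:V} finishes the proof.
\eop

\begin{remark}\rm
Out-degree information alone is not enough for Theorem~\ref{thm:persistent}. Consider any deterministic rule obeying the floor in which an agent chooses weights from its history of weights and out-degrees. Take three synchronous agents. In stage $k$, use the arc $(3,1)$ once, then $(1,2)$ once, and then repeatedly give agent $2$ a single out-neighbor, with no other arcs. Agent $2$ is sent nothing more, so it is eventually about to send weight at most $2^{-k}$. Direct that message to agent $3$ and the earlier ones to agent $1$, and end the stage. The sequence is persistently strongly connected. Yet agent $3$ reads, and hence sends, only finite total weight. By item 3) of Theorem~\ref{thm:flow}, the algorithm fails for some costs and initialization.
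\hfill$\Box$
\end{remark}

\section{Total Energy}

We return to arbitrary weights obeying the floor. In analogy with \cite{chazelle}, define the $s$-energy $\mathcal E(s)=\sum\phi\,\ell^s$, where the sum runs over all messages that are read. The Lyapunov function $V$ bounds $\mathcal E(2)$. For smooth costs the exponent can be lowered to one, with no assumption on connectivity or on the duration of delays.

\begin{theorem}\label{thm:energy}
Suppose that Assumptions \ref{a:cost}, \ref{a:floor} and \ref{a:smooth} hold, and that at most $B$ messages are in transit at any moment. There is a constant $C$, depending only on $n$, $B$ and $\kappa$, such that
\[
\mathcal E(1)\le C\sqrt{\eta V(0)},\qquad\sum_{t=0}^\infty\sum_{i=1}^n\|z_i(t+1)-z_i(t)\|\le C\sqrt{V(0)/\eta}.
\]
\end{theorem}

With $B=n(n-1)$, this covers every synchronous directed graph sequence, in every dimension $d$.

\subsection{Analysis}

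Dividing all costs and weights by $\eta$ leaves the estimates unchanged, so we assume $\eta=1$ and $\gamma=\kappa$. The function $V$ hardly registers activity inside a small cluster of agents. We therefore use one Lyapunov function for each number of clusters.

A \emph{clustering} consists of a finite set $\mathcal C\subset\R^d$, a center $c_i\in\mathcal C$ for each agent, and a set $\mathcal X\subseteq\mathcal V$ of agents whose model errors are ignored. Its size is $|\mathcal C|+|\mathcal X|$, and its cost is
\[
\sum_i\frac{y_i}{2}\|c_i-z_i\|^2+\sum_{i\notin\mathcal X}e_i(c_i)+\sum_{\text{in transit}}\frac\phi2\min_{c\in\mathcal C}\|c-\zeta\|^2 .
\]
Let $N_k$ be the square root of the least cost of a clustering of size at most $k$. Then $N_1^2=V$, and $N_H=0$ for $H=2n+B$. Sending increases no $N_k$.

For a reading put $F=\phi\ell$, and for a local step put $F=\ell=\sqrt\delta$. In both cases $\delta\ge F\ell/(2\nu)$, and the agent moves by at most $\sqrt2F$. It therefore suffices to bound the sum of $F$ over all these operations.

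\begin{lemma}\label{lem:levels}
Let $K=\sqrt{20n\kappa}$. For each $k$, and each reading or local step, at least one of the following holds:
\begin{itemize}
\item[(a)] $(N_k^+)^2\le N_k^2-\delta$;
\item[(b)] $k\ge2$ and $N_{k-1}\le K(N_k+\ell)$; moreover, $N_k^+\le N_k+2F$ if $N_k\le\ell$.
\end{itemize}
\end{lemma}

{\bf Proof of Lemma \ref{lem:levels}:}
Let $i$ be the acting agent, and fix a clustering that attains $N_k$. Note that $\|z_i-c_i\|\le\sqrt2N_k$.

Consider a local step. If $i\notin\mathcal X$, Lemma~\ref{lem:drop} gives (a). Otherwise, removing $i$ from $\mathcal X$ lowers the size. By \eqref{eq:smooth} and Lemma~\ref{lem:gap}, it adds $e_i(c_i)\le8\kappa\ell^2+2\kappa N_k^2$ to the cost, which gives the bound on $N_{k-1}$. In the original clustering the step changes only $z_i$, so $N_k^+\le N_k+\sqrt{y_i/2}\,\|z_i^+-z_i\|\le N_k+F$.

Consider a reading. If $c_i$ is a nearest center to $\zeta$, Lemma~\ref{lem:drop} gives (a). Otherwise let $c$ be a nearest center. Then $\|c-c_i\|\le2\|\zeta-c_i\|\le3(N_k+\ell)$. Replacing $c$ by $c_i$ everywhere lowers the size, and \eqref{eq:smooth} gives
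\[
N_{k-1}^2\le2N_k^2+(\nu+n\kappa)\|c-c_i\|^2\le K^2(N_k+\ell)^2 .
\]
In the original clustering, the reading deletes the message term, multiplies $y_i$ by at most $1+\phi$, and moves $z_i$ by $F/(y_i+\phi)$. The triangle inequality gives $N_k^+\le\sqrt{1+\phi}\,N_k+F$. This is at most $N_k+2F$ if $N_k\le\ell$.
\eop

{\bf Proof of Theorem \ref{thm:energy}:}
Let $\alpha=1/(2K)$ and $\beta=\alpha^H/(32\nu)$, and define
\[
M_k=\min_{1\le j\le k}\alpha^{k-j}N_j,\qquad P=\sum_{k=1}^H\beta^kM_k .
\]
Initially $P\le\sqrt{V(0)}$, and sending does not increase $P$. We claim that each reading or local step lowers $P$ by at least $\beta^HF$. Since $P\ge0$ and $\nu\le n\kappa$, the theorem follows from this claim.

Call $j$ \emph{tight} if $M_j=N_j$ before the operation. Both $1$ and $H$ are tight. If $j$ is the largest tight index not exceeding $k$, then
\begin{equation}\label{eq:tight}
M_k=\alpha^{k-j}N_j,\qquad M_k^+\le\alpha^{k-j}N_j^+ .
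\end{equation}
Suppose that (b) holds at a tight index $j$. Then $N_j\le\alpha N_{j-1}$, so $N_{j-1}\le\frac12N_{j-1}+K\ell$. Hence
\begin{equation}\label{eq:long}
N_j\le\alpha N_{j-1}\le\ell .
\end{equation}
Thus $N_j^+\le N_j+2F$ at every tight index, and $M_k^+\le M_k+2F$ for all $k$ by \eqref{eq:tight}. This proves the claim if $F=0$.

If $F>0$, then $\delta>0$, and (a) fails at $H$ because $N_H=0$. Let $q\ge2$ be the first tight index at which (a) fails, and let $p$ be the preceding tight index. By \eqref{eq:tight}, $M_k^+\le M_k$ for all $k<q$. By \eqref{eq:tight} and \eqref{eq:long}, $N_p=\alpha^{p+1-q}M_{q-1}\le\alpha^{-H}\ell$. Since (a) holds at $p$,
\[
M_p-M_p^+\ge\frac{\delta}{2N_p}\ge\frac{\alpha^HF}{4\nu}=8\beta F .
\]
Therefore
\[
P-P^+\ge8\beta^{p+1}F-2F\sum_{k\ge q}\beta^k\ge4\beta^{p+1}F\ge\beta^HF,
\]
as claimed.
\eop

\begin{remark}\rm
The exponent cannot be lowered and the floor cannot be dropped, even for averaging. Take $f_i(v)=\frac12(v-u_i)^2$ with $\lambda_i=1$ and $(u_1,u_2,u_3)=(0,0,1)$. Let $p_k$ be proportional to $1/(k\ln^2(k+1))$, with $\sum_{k\ge1}p_k=1/4$. In stage $k$, agent $3$ sends weight $p_k$ to agent $2$. In both schedules below, $z_1\le1/4$ at all times.

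First, let agents $1$ and $2$ end each stage by sending each other half of their weights simultaneously. This respects the floor and equalizes their estimates. These messages have $\phi\ge1/2$ and $\ell\ge p_k/4$, so $\mathcal E(s)=\infty$ for every $s\in(0,1)$.

Second, drop the floor. Agent $2$ begins stage $k$ by passing all but $p_k$ of its weight to agent $1$. After reading the message of agent $3$, it has $y_2=2p_k$ and $z_2\ge1/2$. Agent $1$ then sends messages that each double $y_2$, until $y_2>1/2$. There are more than $\log_2(1/p_k)-2$ of them. Each has $\phi\ell\ge p_k/2$, since $\phi$ doubles as $\ell$ halves. Thus $\mathcal E(1)=\infty$. Moreover, the stage ends with $z_2\le1/4+4p_k$, so $z_2$ does not converge.
\hfill$\Box$
\end{remark}

\section{Concluding Remarks}

Uniform connectivity plays two roles in the analysis of push-sum based optimization. It keeps the weights away from zero, and it limits how far an agent can move between contacts. Because the absolute probability sequence of \cite{linliu} is held by the agents themselves, a local floor can take over the first role. Proposition~\ref{prop:key} takes over the second. For strongly convex local costs and agents that recognize their out-neighbors, the only network requirements left are persistent strong connectivity and eventual delivery.

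Several questions remain open. For merely convex costs, adding $\frac\lambda2\|v\|^2$ to each $f_i$ gives a limit whose value is within $\frac\lambda2\|z^*\|^2$ of the optimum, for any minimizer $z^*$. We do not know how to let $\lambda$ vanish without some knowledge of how often the network connects. We have not treated noisy gradients or lost messages. Finally, our constants grow at least exponentially with $n$, and we have not determined their true order, nor whether Theorem~\ref{thm:energy} needs the bound $B$.

\end{document}
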